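\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Exact and Approximate EFX for Ratio-Bounded Chores:\\ Existence and Tight Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study envy-freeness up to any chore (EFX) when each agent's costs vary by a bounded factor. For additive costs, we prove that an exact EFX allocation exists for any number of agents and chores if every agent, with one possible exception, finds no chore more than twice as costly as another. This answers a question of Afshinmehr, Ansaripour, Danaei and Mehlhorn. The algorithm uses only rankings. For arbitrary monotone costs under which any two nonempty bundles differ by a factor of at most $R$, we determine the optimal approximation. A $\sqrt R$-EFX allocation can be computed in polynomial time, and no smaller factor can be guaranteed for any number $n\ge3$ of agents. The lower bound persists for envy-freeness up to any $k$ chores (EF$k$X), for every $k$. In particular, the lower bound for three agents with subadditive costs rises from $2^{1/3}$ to $\sqrt2$. Finally, suppose that each agent's marginal costs are positive and lie within a factor $\alpha$ of each other. Then EF$k$X is guaranteed for all numbers of agents if and only if $\alpha\le k$.
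\end{abstract}

\section{Introduction}

\subsection{Background}

Indivisible chores cannot always be divided without envy. Envy-freeness up to one chore (EF1) permits envy that an agent can eliminate by dropping a suitable chore. It is achievable for all monotone cost functions~\cite{BSV}. Envy-freeness up to any item (EFX), introduced for goods in~\cite{CKMPSW}, asks that dropping an arbitrary chore be enough. Three common relaxations of EFX allow a multiplicative error, move the dropped chore to the envied bundle (tEFX)~\cite{YM}, or drop any $k$ items (EF$k$X)~\cite{ARS,QFLLC}.

EFX allocations of chores are now known not to exist in general. One therefore wants to know which restrictions on the costs restore existence, and how much approximation is needed when they do not. We consider restrictions on the ratio between an agent's largest and smallest costs. They require no agreement among the agents about which chores are the hard ones.

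\subsection{EFX and Its Relaxations for Goods}

For goods, EFX allocations exist for identical monotone valuations~\cite{PR} and for three additive agents~\cite{CGM}. They also exist for leveled valuations, under which a larger bundle is always worth more~\cite{CC}. Guarantees that depend on the range of the values are given in~\cite{BKP}. On the other hand, EFX can fail for three agents with submodular valuations~\cite{AMMMSSW}.

\subsection{EFX and Its Relaxations for Chores}

For additive costs, He and Tao~\cite{HT} showed that EFX can fail for every $n\ge4$, while Garg and Murhekar~\cite{GM} proved that 2-EFX is always achievable. Exact EFX is known in several cases, including identical rankings~\cite{LLW}, at most $2n$ chores~\cite{KMS}, leveled costs~\cite{GHLT}, costs in $\{1,2\}$~\cite{LWZa}, and restricted additive costs~\cite{LWZb}. Yin and Mehta~\cite{YM} proved existence for three agents when two of them are additive, rank the chores identically, and find any two chores costlier than any one. Their third agent may have any monotone cost function.

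Our starting point is the work of Afshinmehr, Ansaripour, Danaei and Mehlhorn~\cite{AADM}. They call a cost function $\alpha$-ratio-bounded if its single-chore costs lie within a factor $\alpha$ of each other. For $n$ additive agents of this kind and $m$ chores, they obtained a $(1+\frac{\alpha-1}{\lceil m/n\rceil-1})$-EFX allocation, and a tEFX allocation when $\alpha=2$. They asked whether exact EFX exists when $\alpha=2$. They also proved that three agents with subadditive costs admit a 2-EFX allocation, and asked for better guarantees in that setting.

Beyond additive costs, the first counterexample to EFX is due to Christoforidis and Santorinaios~\cite{CS}. By refining it, Christoforidis~\cite{Chr} obtained the lower bound $2^{1/3}$ for three subadditive agents. He also proved the lower bound 2 with 255 agents.

\subsection{Our Contribution}

We bound the ratio between single chores, between nonempty bundles, or between marginal costs.

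\paragraph{Exact EFX for additive costs.}
We answer the question of~\cite{AADM} on 2-ratio-bounded costs. An EFX allocation exists for any number of additive agents if all but at most one of them are 2-ratio-bounded (Theorem~\ref{thm:efx}). It suffices that these agents find any two chores at least as costly as any one, and no common ranking is needed. The same algorithm gives tEFX for ratio 3 and EF$k$X for ratio $k+1$ (Theorem~\ref{thm:relax}). Additivity cannot be replaced by submodularity: for every $n\ge3$, EFX can fail for submodular costs with all marginals in $[1,1+\varepsilon]$ (Theorem~\ref{thm:submod}). For small $\varepsilon$ these costs are leveled, so chores differ from goods here.

\paragraph{The optimal approximation for bounded range.}
Suppose that costs are monotone and that each agent's costs for nonempty bundles lie within a factor $R$. For every $n\ge3$ and every $k\ge1$, the best EF$k$X approximation that can be guaranteed is exactly $\sqrt R$ (Theorem~\ref{thm:range}). Thus the factor is the same for three agents as for many, and dropping more chores does not reduce it. For $R=2$ all such functions are subadditive, which improves the three-agent lower bound of~\cite{Chr} to $\sqrt2$. The earlier bound was also obtained by compressing costs into a range of ratio 2. Our upper bound shows that this method cannot go beyond $\sqrt2$.

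\paragraph{The threshold for bounded marginals.}
If each agent's marginal costs are positive and lie within a factor $\alpha$, then EF$k$X is guaranteed for all numbers of agents exactly when $\alpha\le k$ (Theorem~\ref{thm:marginal}). The counterexamples are subadditive, and their number of agents grows with $k$. They build on the instance of~\cite{Chr} and extend its lower bound of 2 from EFX to EF$k$X for every $k$ (Corollary~\ref{cor:two}).

\section{Preliminaries}

There are $n$ agents, indexed by $[n]=\{1,\dots,n\}$, and a set $M$ of $m$ chores. Agent $i$ has a cost function $C_i:2^M\to\mathbb R_{\ge0}$, accessed through value queries. Throughout, $C_i(\emptyset)=0$ and $C_i$ is monotone under inclusion. We abbreviate $\{c\}$ to $c$. An \emph{allocation} $X=(X_1,\dots,X_n)$ is a partition of all of $M$ into possibly empty bundles.

A cost function $C$ is \emph{additive} if $C(S)=\sum_{c\in S}C(c)$ for all $S$. It is \emph{subadditive} if $C(S\cup T)\le C(S)+C(T)$ for all $S,T$. It is \emph{submodular} if
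\[
C(S\cup a)+C(S\cup b)\ge C(S\cup\{a,b\})+C(S)
\]
for all $S$ and all distinct $a,b\notin S$.

\paragraph{Fairness notions.}
The largest cost that can remain after agent $i$ drops $k$ chores from $S$ is
\[
\rho_i^k(S)=\max\{C_i(S\setminus Y):Y\subseteq S,\ |Y|=\min(k,|S|)\}.
\]

\begin{definition}
Let $\beta\ge1$ and let $k$ be a positive integer. An allocation $X$ is \emph{$\beta$-EF$k$X} if $\rho_i^k(X_i)\le\beta\,C_i(X_j)$ for all $i\ne j$. We omit $\beta$ or $k$ when it equals 1. The allocation is \emph{tEFX} if $C_i(X_i\setminus c)\le C_i(X_j\cup c)$ for all $i\ne j$ and all $c\in X_i$.
\end{definition}

By monotonicity, $\beta$-EFX implies $\beta$-EF$k$X for every $k$.

\paragraph{Cost functions.}
We use the following classes.

\begin{definition}
Let $\alpha,R\ge1$. A cost function $C$ is
\begin{itemize}
\item \emph{$\alpha$-ratio-bounded} if, for some $\mu>0$, every chore $c$ has $C(c)\in[\mu,\alpha\mu]$;
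\item \emph{$R$-range-bounded} if, for some $\mu>0$, every nonempty $S$ has $C(S)\in[\mu,R\mu]$;
\item \emph{$\alpha$-marginal-bounded} if, for some $\mu>0$, we have $C(S\cup c)-C(S)\in[\mu,\alpha\mu]$ whenever $c\notin S$.
\end{itemize}
The scale $\mu$ may differ between agents. We write $\mu_i$ for the scale of agent $i$.
\end{definition}

The first and third conditions coincide for additive functions. Every 2-range-bounded function is subadditive, because $C(S\cup T)\le2\mu\le C(S)+C(T)$ for nonempty $S$ and $T$.

\section{EFX Existence for Additive 2-ratio-bounded Cost Functions}

Adapting the terminology of~\cite{YM}, we call an additive function $C$ \emph{collective} if $C(a)\le C(b)+C(c)$ for all distinct chores $a,b,c$. Every additive 2-ratio-bounded function is collective.

\begin{theorem}\label{thm:efx}
Suppose that all cost functions are additive and that all but at most one are collective. Then an EFX allocation exists and can be computed in polynomial time. In particular, this holds for any number of agents with additive 2-ratio-bounded costs.
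\end{theorem}

\begin{theorem}\label{thm:relax}
Suppose that all cost functions are additive and $\alpha$-ratio-bounded, where $\alpha\ge2$. In polynomial time one can compute an allocation that is
\begin{enumerate}
\item tEFX if $\alpha\le3$;
\item EF$k$X for every integer $k\ge\alpha-1$;
\item $\bigl(1+\frac{\alpha-2}{\max(2,\lfloor m/n\rfloor)}\bigr)$-EFX.
\end{enumerate}
\end{theorem}

Both theorems use Algorithm~\ref{alg:rr}. It differs from the round-robin procedure analyzed in~\cite{AADM} in one respect: the incomplete round is played first. Consequently, an agent who receives an extra chore has picked twice before any agent with a smaller bundle has picked once. Letting such agents choose early is a familiar device for leveled costs~\cite{GHLT} and for instances with at most $2n$ chores~\cite{GM}.

\begin{algorithm}[ht]
\caption{Round-robin with the incomplete round first}\label{alg:rr}
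\KwIn{Each agent's ranking of the chores}
\KwOut{An allocation $X$}
Write $m=qn+r$ with $0\le r<n$\;
In round $0$, agents $1,\dots,r$ each take a cheapest remaining chore, in this order\;
\For{$t=1,\dots,q$}{
In round $t$, agents $1,\dots,n$ each take a cheapest remaining chore, in this order\;
}
\end{algorithm}

\begin{lemma}\label{lem:rr}
Let the costs be additive, let $X$ be the output of Algorithm~\ref{alg:rr}, and let $i\ne j$.
\begin{enumerate}
\item If $i<j$ or $|X_i|\le1$, then $\rho_i^1(X_i)\le C_i(X_j)$.
\item Otherwise, there are $a\in X_i$ and distinct $b,c\in X_j$ such that
\[
\rho_i^1(X_i)\le C_i(X_j)+C_i(a)-C_i(b)-C_i(c).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
If $|X_i|\le1$, then $\rho_i^1(X_i)=0$. Assume that $|X_i|\ge2$. Let $x_\ell^t$ denote the pick of agent $\ell$ in round $t$, and let $s\in\{0,1\}$ be the first round in which $i$ picks. Then $q\ge s+1$. Each pick of $i$ costs her no more than any chore picked later by anyone. In particular, $x_i^s$ is a cheapest chore of $X_i$, so
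\[
\rho_i^1(X_i)=\sum_{t=s+1}^{q}C_i(x_i^t).
\]

Suppose that $i<j$. In every round $t\ge1$, both agents pick and $i$ goes first. Hence $C_i(x_i^t)\le C_i(x_j^t)$, and summing over $t$ proves the first statement.

Suppose that $i>j$. Then $j$ picks in every round in which $i$ does. For $s+1\le t\le q-1$ we have $C_i(x_i^t)\le C_i(x_j^{t+1})$. Therefore
\[
\rho_i^1(X_i)\le C_i(x_i^q)+\sum_{t=s+2}^{q}C_i(x_j^t)
\le C_i(x_i^q)+C_i(X_j)-C_i(x_j^s)-C_i(x_j^{s+1}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:efx}]
Number the agents so that $C_2,\dots,C_n$ are collective, and run Algorithm~\ref{alg:rr}. The second case of Lemma~\ref{lem:rr} arises only for $i\ge2$, and then $C_i(a)\le C_i(b)+C_i(c)$. Thus $\rho_i^1(X_i)\le C_i(X_j)$ in both cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relax}]
A pair $i,j$ in the first case of Lemma~\ref{lem:rr} satisfies EFX, and hence all three conditions. In the second case,
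\begin{equation}\label{eq:slack}
\rho_i^1(X_i)\le C_i(X_j)+(\alpha-2)\mu_i.
\end{equation}
A transferred chore adds at least $\mu_i$ to the cost of $X_j$, which proves the first statement. For the second, either $|X_i|\le k$ and $\rho_i^k(X_i)=0$, or $\rho_i^k(X_i)\le\rho_i^1(X_i)-(k-1)\mu_i\le C_i(X_j)$. For the third, $X_j$ contains at least $\max(2,\lfloor m/n\rfloor)$ chores, each of cost at least $\mu_i$. Dividing~\eqref{eq:slack} by $C_i(X_j)$ gives the bound.
\end{proof}

For $n\ge2$, the ratio 2 is the largest for which rankings alone can guarantee EFX. Take $2n$ chores. If all of them cost 1, every EFX allocation gives two chores to each agent. If one chore instead costs $\alpha>2$ to everyone, no such allocation is EFX. The same rankings are consistent with both instances.

\section{The Optimal Approximation for Range-Bounded Cost Functions}

From now on, costs need not be additive.

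\begin{theorem}\label{thm:range}
Let $R>1$.
\begin{enumerate}
\item For any number of agents with monotone $R$-range-bounded costs, a $\sqrt R$-EFX allocation can be computed in polynomial time.
\item For every $n\ge3$ and every $k\ge1$, there is an instance with $n$ agents and monotone $R$-range-bounded costs that has no $\beta$-EF$k$X allocation for any $\beta<\sqrt R$.
\end{enumerate}
\end{theorem}

Taking $R=2$ in the second part gives the following.

\begin{corollary}\label{cor:three}
For three agents with subadditive costs, no factor $\beta<\sqrt2$ can be guaranteed for EFX, or for EF$k$X with any fixed $k$.
\end{corollary}

\subsection{Constructing a $\sqrt R$-EFX Allocation}

Fix a threshold $\theta_i\ge0$ for each agent. A set $S$ is \emph{light} for $i$ if $C_i(S)\le\theta_i$, and \emph{heavy} otherwise. It is \emph{lean} for $i$ if $\rho_i^1(S)\le\theta_i$. Light sets, inclusion-minimal heavy sets, singletons, and subsets of lean sets are all lean.

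The next lemma holds for all monotone costs and all thresholds. Its proof uses the lone-divider method~\cite{Kuhn} in its matching formulation~\cite{AS}. The divider forms one bundle fewer than there are agents.

\begin{lemma}\label{lem:threshold}
For any monotone costs and any thresholds $\theta_i\ge0$, Algorithm~\ref{alg:threshold} computes in polynomial time an allocation in which every agent $i$ satisfies at least one of the following:
\begin{enumerate}
\item $X_i$ is lean for $i$;
\item every $X_j$ with $j\ne i$ is heavy for $i$.
\end{enumerate}
\end{lemma}

\begin{algorithm}[ht]
\caption{Allocation with thresholds}\label{alg:threshold}
\KwIn{Monotone costs $C_i$ and thresholds $\theta_i\ge0$}
\KwOut{An allocation as in Lemma~\ref{lem:threshold}}
$N\gets[n]$ and $U\gets M$\;
\While{$|N|\ge2$}{
Choose $z\in N$ and set $Q\gets U$\;
\For{$t=1,\dots,|N|-1$}{
If $Q$ is light for $z$, let $B_t=Q$; otherwise let $B_t$ be a minimal subset of $Q$ that is heavy for $z$\;
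$Q\gets Q\setminus B_t$\;
}
Join $i\in N\setminus z$ to $B_t$ if $B_t$ is lean for $i$, and find a maximum matching\;
\If{the matching is perfect}{
Allocate the matched bundles, give $Q$ to $z$, and stop\;
}
Choose an unmatched bundle $B$, and let $A$ be the set of agents reachable from $B$ by alternating paths\;
Give $B$ to $z$, and give each agent of $A$ her matched bundle\;
Remove these agents from $N$ and their chores from $U$\;
}
Give $U$ to the remaining agent\;
\end{algorithm}

\begin{proof}
We maintain the invariant that every bundle allocated so far is lean for its owner and heavy for every agent still in $N$.

Consider an iteration in which the matching is not perfect. Every agent of $A$ is matched, since otherwise there would be an augmenting path. Let $\mathcal B$ consist of $B$ and the bundles matched to $A$. These are exactly the bundles reachable from $B$ by alternating paths, so all their neighbors lie in $A$. Hence, for an agent of $N\setminus(A\cup z)$, no bundle of $\mathcal B$ is lean, and so all of them are heavy. The agents of $A$ receive lean bundles. So does $z$, because every $B_t$ is light or minimal heavy for her. The invariant is preserved. Moreover, $z$ leaves $N$, while at least one agent remains because $|A|\le|N|-2$.

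Now suppose that the matching is perfect. All agents other than $z$ then have lean bundles. If some $B_t$ is light for $z$, the set $Q$ became empty at that step, and $z$ also has a lean bundle. Otherwise all the $B_t$ are heavy for $z$. By the invariant, so are all earlier bundles, and $z$ satisfies the second condition. If instead the loop ends with one agent left, she satisfies the second condition by the invariant.

There are at most $n-1$ iterations. By monotonicity, a minimal heavy subset is found in one pass that deletes each chore whose deletion leaves the set heavy. Testing whether $S$ is lean takes $|S|$ value queries. The running time is therefore polynomial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}, part 1]
If $m\le n$, give each agent at most one chore. Otherwise, we may take $\mu_i=\min_{c\in M}C_i(c)$. Apply Lemma~\ref{lem:threshold} with $\theta_i=\sqrt R\,\mu_i$.

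We first make all bundles nonempty. Suppose that some bundle is empty. It is light for everyone, so no agent with a nonempty bundle satisfies the second condition of the lemma. Hence all bundles are lean for their owners. Moving a chore from a bundle with at least two chores to an empty bundle preserves this property. We repeat until no bundle is empty.

Now let $i\ne j$. If $X_i$ is lean for $i$, then
\[
\rho_i^1(X_i)\le\sqrt R\,\mu_i\le\sqrt R\,C_i(X_j).
\]
Otherwise $X_j$ is heavy for $i$, and
\[
\rho_i^1(X_i)\le R\mu_i=\sqrt R\,\theta_i<\sqrt R\,C_i(X_j).\qedhere
\]
\end{proof}

\subsection{A Matching Lower Bound}

We want every large bundle to remain costly for its owner after a suitable deletion, while a smaller bundle is costly for at most one agent. The following coloring provides both properties. Colorings of this kind are called polychromatic; see~\cite{AKS} for the hypercube version.

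\begin{lemma}\label{lem:color}
For every $n\ge2$ there is an integer $s\ge1$ with the following property. For $d=2n(s+1)$, there is a map $\chi$ from the $s$-element subsets of $[d]$ to $[n]$ such that every $(s+1)$-element subset of $[d]$ contains $s$-element subsets of all $n$ colors.
\end{lemma}

\begin{proof}
We use the symmetric Lov\'asz local lemma~\cite{AlonSpencer}: if each of finitely many events has probability at most $p$ and is mutually independent of all but at most $\Delta$ of the others, and $\mathrm e\,p(\Delta+1)\le1$, then with positive probability none occurs.

Color the $s$-element sets independently and uniformly. A fixed $(s+1)$-element set misses a color with probability at most $p=n(1-1/n)^{s+1}$. This event depends only on the colors of its $s+1$ subsets of size $s$. Each of those lies in at most $d$ sets of size $s+1$, so we may take $\Delta=(s+1)d=2n(s+1)^2$. For fixed $n$, the product $\mathrm e\,p(\Delta+1)$ tends to zero as $s$ grows.
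\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}, part 2]
Take $s,d,\chi$ from Lemma~\ref{lem:color} and put $g=dk$. The chores are one special chore $c^*$ and $d$ disjoint groups $G_1,\dots,G_d$ of $g$ chores each. Thus $m=dg+1$. For $S\subseteq M$, let
\[
P(S)=\{t\in[d]:|S\cap G_t|\ge k\}.
\]
Call $S$ \emph{long} if $|P(S)|>s$, and \emph{short} otherwise. Call $S$ \emph{$i$-large} if it is long, or if $|P(S)|=s$ and $\chi(P(S))=i$. Every superset of an $i$-large set is $i$-large. Define $C_i$ by the first applicable line of
\[
C_i(S)=
\begin{cases}
0&\text{if }S=\emptyset,\\
R&\text{if }|S|>m/2,\text{ or if $S$ is $i$-large and }c^*\in S,\\
\sqrt R&\text{if $S$ is $i$-large},\\
1&\text{otherwise.}
\end{cases}
\]
These functions are monotone and $R$-range-bounded. We need two facts.

\smallskip\noindent
\emph{(a) If $S$ is long, then for every $i$ there is $Y\subseteq S\setminus c^*$ with $|Y|=k$ such that $S\setminus Y$ is $i$-large.}
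Choose $W\subseteq P(S)$ of size $s+1$, and choose $t\in W$ with $\chi(W\setminus t)=i$. Let $Y$ consist of $k$ chores of $S\cap G_t$. Then $P(S\setminus Y)\supseteq W\setminus t$, so $S\setminus Y$ is $i$-large.

\smallskip\noindent
\emph{(b) A short set has at most $(s+1)g\le m/2$ chores, and it costs more than 1 to at most one agent.}
Its size is at most $sg+d(k-1)+1\le(s+1)g$, and it is $i$-large for at most one $i$.

\smallskip
Let $X$ be any allocation. We find $i\ne j$ with $\rho_i^k(X_i)>0$ and $\rho_i^k(X_i)\ge\sqrt R\,C_i(X_j)$.

\paragraph{Case 1: all bundles are long.}
Let $i$ own $c^*$. By (a), $\rho_i^k(X_i)=R$. There are at least two other bundles, so one of them, $X_j$, has at most $m/2$ chores. It does not contain $c^*$, and hence $C_i(X_j)=\sqrt R$.

\paragraph{Case 2: some bundle $X_j$ is short and at least two bundles are long.}
By (b), some owner $i$ of a long bundle has $C_i(X_j)\le1$. By (a), $\rho_i^k(X_i)\ge\sqrt R$.

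\paragraph{Case 3: at most one bundle is long.}
Choose $i$ such that all other bundles are short. Since $n(s+1)g=dg/2<m/2$, fact (b) gives
\[
|X_i|\ge m-(n-1)(s+1)g>m/2+(s+1)g\ge m/2+k.
\]
Hence $\rho_i^k(X_i)=R$. At least one other bundle $X_j$ does not contain $c^*$. By (b) it has at most $m/2$ chores, so $C_i(X_j)\le\sqrt R$.
\end{proof}

\section{EF$k$X for Marginal-Bounded Cost Functions}

For additive functions, a bound on single-chore costs is a bound on all marginal costs. We now determine what a bound on marginal costs guarantees without additivity.

\begin{theorem}\label{thm:marginal}
Let $k$ be a positive integer and let $\alpha\ge1$. Every instance with $\alpha$-marginal-bounded costs, with any number of agents, has an EF$k$X allocation if and only if $\alpha\le k$. For $\alpha>k$ there is a counterexample with subadditive costs whose number of agents depends only on $k$.
\end{theorem}

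For $k=1$, three agents and submodular costs are enough for a counterexample.

\begin{theorem}\label{thm:submod}
For every $n\ge3$ and every $\varepsilon>0$, there is an instance with $n$ agents and submodular $(1+\varepsilon)$-marginal-bounded costs that has no EFX allocation.
\end{theorem}

\subsection{A Submodular Counterexample}

\begin{proof}[Proof of Theorem~\ref{thm:submod}]
Take $s$ and $\chi$ from Lemma~\ref{lem:color}. Let $M=[m]$ with $m=ns+2\le d$, and put
\[
\delta=\frac{\varepsilon}{2m},\qquad h(x)=(1+2m\delta)x-\delta x^2.
\]
Set $C_i(S)=h(s)+\delta$ if $|S|=s$ and $\chi(S)=i$, and set $C_i(S)=h(|S|)$ otherwise.

For $0\le x\le m-1$ we have $h(x+1)-h(x)\in[1+\delta,1+(2m-1)\delta]$. The added term changes a marginal by at most $\delta$, so all marginals of $C_i$ lie in $[1,1+\varepsilon]$. In the submodular inequality, $h$ leaves a slack of $2h(x+1)-h(x+2)-h(x)=2\delta$. The added term raises the right side by at most $\delta$ and does not lower the left side. Hence $C_i$ is submodular.

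Let $X$ be an allocation. Since $m<n(s+1)$, some bundle $X_j$ has at most $s$ chores. If some $X_i$ has at least $s+2$ chores, then
\[
\rho_i^1(X_i)\ge h(s+1)>h(s)+\delta\ge C_i(X_j).
\]
Otherwise at least two bundles have exactly $s+1$ chores. At most one agent assigns $X_j$ a cost above $h(s)$, so one of their owners, $i$, has $C_i(X_j)\le h(s)$. Her bundle contains an $s$-element set of color $i$. Thus $\rho_i^1(X_i)=h(s)+\delta>C_i(X_j)$.
\end{proof}

\subsection{The Threshold for Every $k$}

Each agent $i$ will color the chores red and blue. Let $\omega_i(S)$ be the larger of her two color counts in $S$, and define
\[
D_i(S)=\lceil\omega_i(S)/k\rceil.
\]
The function $D_i$ is monotone and subadditive, its marginals lie in $\{0,1\}$, and every single chore costs 1. For $k=1$ this is the cost function used by Christoforidis~\cite{Chr}, who credits it to earlier work on binary XOS costs. The counting below follows his argument, with random colorings in place of his algebraic ones.

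\begin{lemma}\label{lem:random}
For every $k\ge1$ there are $n$, $m$ and colorings with the following property. In every allocation there are agents $i,j$ and a set $Y\subseteq X_i$ of size $k$ such that
\[
|X_i|>2k\ge|X_j|\qquad\text{and}\qquad D_i(X_i\setminus Y)\ge\max\{2,\,2D_i(X_j)\}.
\]
\end{lemma}

\begin{proof}
Put $t=36k^2$. Let $n\ge6kt$ be a sufficiently large multiple of $12k$, and put $m=2kn+n/2$ and $u=n/(12k)$. Call $S$ \emph{balanced} for $i$ if $\omega_i(S)\le k$. We first choose the colorings so that:
\begin{quote}
$(\ast)$ For any $t$ pairwise disjoint sets of at most $2k$ chores and any $u$ agents, one of the sets is balanced for one of the agents.
\end{quote}
Choose all colors independently and uniformly. A set of size $2k$ is balanced for a given agent with probability $\binom{2k}{k}4^{-k}\ge1/(2k+1)\ge1/(3k)$. A smaller set is at least as likely to be balanced. For fixed disjoint sets and fixed agents, the $tu$ events are independent. The probability that none occurs is thus at most $\exp(-tu/(3k))=\mathrm e^{-n}$. There are at most $(m+1)^{2kt}$ choices of the sets and at most $2^n$ choices of the agents. Since $(m+1)^{2kt}(2/\mathrm e)^n<1$ for large $n$, colorings satisfying $(\ast)$ exist.

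Fix an allocation. In this proof, a bundle is \emph{short} if it has at most $2k$ chores, and \emph{long} otherwise. If $\sigma$ bundles are short, then $m\ge(n-\sigma)(2k+1)$. Hence $\sigma\ge n/(4k+2)\ge n/(6k)\ge t$.

Suppose first that some $X_i$ has at least $8k$ chores. After any $k$ chores are deleted, at least $7k$ remain, and more than $3k$ of them have the same color for $i$. Thus $D_i(X_i\setminus Y)\ge4$ for every $Y\subseteq X_i$ of size $k$. Any short bundle $X_j$ has $D_i(X_j)\le2$, as required.

Otherwise, let $\ell$ be the number of long bundles. Then $m\le2kn+6k\ell$, so $\ell\ge u$. By $(\ast)$, some short bundle $X_j$ is balanced for the owner $i$ of a long bundle. Hence $D_i(X_j)\le1$. Since $|X_i|\ge2k+1$, we can fix $k+1$ chores of $X_i$ with the same color for $i$ and choose $Y$ among the other chores of $X_i$. Then $D_i(X_i\setminus Y)\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:marginal}]
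Let $\alpha\le k$. By~\cite{BSV}, monotone costs admit an EF1 allocation $X$: whenever $i\ne j$ and $X_i\ne\emptyset$, some $c\in X_i$ satisfies $C_i(X_i\setminus c)\le C_i(X_j)$. If $|X_i|\le k$, agent $i$ satisfies EF$k$X trivially. Otherwise, for every $Y\subseteq X_i$ of size $k$,
\[
C_i(X_i\setminus Y)\le C_i(X_i)-k\mu_i\le C_i(X_i\setminus c)+(\alpha-k)\mu_i\le C_i(X_j).
\]

Now let $\alpha>k$. Take the instance of Lemma~\ref{lem:random} and set
\[
C_i(S)=|S|+(\alpha-1)D_i(S).
\]
These functions are subadditive, and their marginals lie in $\{1,\alpha\}$. For any allocation, the lemma provides $i,j,Y$ with $|X_i\setminus Y|-|X_j|\ge1-k$ and $D_i(X_i\setminus Y)-D_i(X_j)\ge1$. Therefore
\[
C_i(X_i\setminus Y)-C_i(X_j)\ge(1-k)+(\alpha-1)=\alpha-k>0.\qedhere
\]
\end{proof}

Using the functions $D_i$ themselves as costs, Lemma~\ref{lem:random} also gives the following.

\begin{corollary}\label{cor:two}
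For every $k$ there is an instance with subadditive costs, binary marginals and unit single-chore costs that has no $\beta$-EF$k$X allocation for any $\beta<2$. Its number of agents depends on $k$.
\end{corollary}

The factor 2 is tight for such costs. By~\cite[Lemma~3.2]{AADM}, subadditive agents admit a 2-EFX allocation whenever there is an EFX allocation of a subset of the chores in which every agent finds each unallocated chore no costlier than each bundle. With unit single-chore costs and $m\ge n$, giving one chore to each agent meets this condition. The case $m<n$ is trivial.

\section{Conclusion and Future Work}

Additive 2-ratio-bounded costs admit exact EFX for any number of agents. For general monotone costs, a range of ratio $R$ gives the optimal factor $\sqrt R$ for every $n\ge3$. Marginals of ratio $\alpha$ guarantee EF$k$X for all numbers of agents exactly when $\alpha\le k$.

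Our results leave three natural questions unresolved. First, we do not determine the largest ratio that guarantees EFX for additive costs. It is at least 2, and it is finite by~\cite{HT}. Any algorithm for a ratio above 2 must use more than rankings. Second, for three agents with unrestricted subadditive costs, Corollary~\ref{cor:three} and~\cite{AADM} only place the optimal factor between $\sqrt2$ and 2. By Theorem~\ref{thm:range}, a better lower bound needs costs with a range of ratio greater than 2. Third, our counterexamples concern deletions and do not rule out tEFX. We do not know whether tEFX allocations exist for all monotone costs, even with three agents.

\begin{thebibliography}{99}

\bibitem{AADM} M.~Afshinmehr, M.~Ansaripour, A.~Danaei and K.~Mehlhorn. Approximate EFX and exact tEFX allocations for indivisible chores: Improved algorithms. arXiv:2410.18655, 2024.

\bibitem{AS} E.~Aigner-Horev and E.~Segal-Halevi. Envy-free matchings in bipartite graphs and their applications to fair division. \emph{Information Sciences}, 2022.

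\bibitem{AMMMSSW} H.~Akrami, S.~Mackenzie, A.~Mayorov, K.~Mehlhorn, S.~Srinivas, M.~Suzuki and C.~Weidenbach. EFX need not exist. arXiv:2604.18216, 2026.

\bibitem{ARS} H.~Akrami, R.~Rezvan and M.~Seddighin. An EF2X allocation protocol for restricted additive valuations. \emph{IJCAI}, 2022.

\bibitem{AKS} N.~Alon, A.~Krech and T.~Szab\'o. Tur\'an's theorem in the hypercube. \emph{SIAM Journal on Discrete Mathematics}, 2007.

\bibitem{AlonSpencer} N.~Alon and J.~H.~Spencer. \emph{The Probabilistic Method}. Wiley, fourth edition, 2016.

\bibitem{BKP} S.~Barman, D.~Kar and S.~Pathak. Parameterized guarantees for almost envy-free allocations. \emph{AAMAS}, 2024.

\bibitem{BSV} U.~Bhaskar, A.~R.~Sricharan and R.~Vaish. On approximate envy-freeness for indivisible chores and mixed resources. \emph{APPROX/RANDOM}, 2021.

\bibitem{CKMPSW} I.~Caragiannis, D.~Kurokawa, H.~Moulin, A.~D.~Procaccia, N.~Shah and J.~Wang. The unreasonable fairness of maximum Nash welfare. \emph{ACM Transactions on Economics and Computation}, 2019.

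\bibitem{CGM} B.~R.~Chaudhury, J.~Garg and K.~Mehlhorn. EFX exists for three agents. \emph{EC}, 2020.

\bibitem{CC} G.~Christodoulou and V.~Christoforidis. Fair and truthful allocations under leveled valuations. \emph{Information Processing Letters}, 2025.

\bibitem{Chr} V.~Christoforidis. A note on EFX inapproximability for chores. arXiv:2605.21448, 2026.

\bibitem{CS} V.~Christoforidis and C.~Santorinaios. On the pursuit of EFX for chores: Non-existence and approximations. \emph{IJCAI}, 2024.

\bibitem{GHLT} Y.~Gafni, X.~Huang, R.~Lavi and I.~Talgam-Cohen. Unified fair allocation of goods and chores via copies. \emph{ACM Transactions on Economics and Computation}, 2023.

\bibitem{GM} J.~Garg and A.~Murhekar. Existence of 2-EFX allocations of chores. arXiv:2507.19461, 2025.

\bibitem{HT} W.~He and B.~Tao. EFX for additive chores: Nonexistence, Pareto incompatibility, and bi-valued existence. arXiv:2606.08872, 2026.

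\bibitem{KMS} Y.~Kobayashi, R.~Mahara and S.~Sakamoto. EFX allocations for indivisible chores: Matching-based approach. arXiv:2305.04168, 2023.

\bibitem{Kuhn} H.~W.~Kuhn. On games of fair division. In \emph{Essays in Mathematical Economics in Honor of Oskar Morgenstern}. Princeton University Press, 1967.

\bibitem{LLW} B.~Li, Y.~Li and X.~Wu. Almost (weighted) proportional allocations for indivisible chores. \emph{WWW}, 2022.

\bibitem{LWZa} Z.~Lin, X.~Wu and S.~Zhou. Approximately EFX and PO allocations for bivalued chores. Preprint, 2025.

\bibitem{LWZb} Z.~Lin, X.~Wu and S.~Zhou. Allocating chores with restricted additive costs: Achieving EFX, MMS, and efficiency simultaneously. arXiv:2603.17270, 2026.

\bibitem{PR} B.~Plaut and T.~Roughgarden. Almost envy-freeness with general valuations. \emph{SIAM Journal on Discrete Mathematics}, 2020.

\bibitem{QFLLC} G.~Qin, Q.~Fang, M.~Li, W.~Liu and X.~Chen. Polynomial-time approximate EFX for chores via flow and matching. arXiv:2611.07468, 2026.

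\bibitem{YM} L.~Yin and R.~Mehta. On the envy-free allocation of chores. arXiv:2211.15836, 2022.

\end{thebibliography}

\end{document}
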